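# A Sharp Feature Budget for Muon in Independent Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathrm{Li}_2$ framework of grokking (Tian, 2025) describes feature learning as the ascent of an energy $\mathcal E$ by each hidden node, and credits the Muon optimizer with making the nodes diverse. It leaves open how much diversity Muon can supply. We show that Muon has a *feature budget*, set by the input dimension $D$ and independent of the width. For a convex energy of degree $q>2$, at most $\frac{q-1}{q-2}D$ nodes survive in a stable state, and this constant is optimal. For quadratic activation and arbitrary data, the survivors are together worth at most $4D$ optimal features. Both bounds hold almost surely for the limit of the Muon flow, with any positive smoothing of the polar factor. Within the budget, Muon does better than was known. On Abelian groups with complex weights its landscape has no spurious local maxima, and $2M-2$ nodes reconstruct a group of order $M$ with no coupon-collector overhead. Beyond the budget, no width helps. On groups whose nontrivial irreps are all large, the surviving features remove a vanishing fraction of the ridge loss, while independent gradient ascent removes all of it as the width grows.

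## 1 Introduction

Networks trained on group arithmetic often generalize long after they fit the training set (Power et al., 2022). Tian (2025) traces this to a stage of *independent feature learning*, in which each hidden node climbs an energy $\mathcal E$ whose local maxima are the features. Independent nodes often land on the same feature, so collecting $L$ features takes $T_0\ge L\log L$ nodes on average.

Muon (Jordan et al., 2024) couples the nodes by replacing the gradient matrix with its polar factor. For orthonormal features learned one node at a time, Tian's Thm. 8 estimates that Muon needs $2^{-a}T_0+(1-2^{-a})L$ nodes, where $a$ is a tail parameter of the initialization. This invites two improvements. One is to remove the term $T_0$. The other is to drop orthogonality, since the features of a non-Abelian group are far more numerous than the input dimensions.

In this work, we show that the first improvement is possible and that the second fails at a sharp point. For orthonormal features, $L$ nodes suffice. Once $L>2D$ in the same cubic model, no width suffices, because Muon sends all but $2D$ nodes to zero. The factor $2$ cannot be lowered.

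**Comparison with existing analyses.** Tian represents weight decay by a separate norm bound on each node. Under Muon, weight decay instead bounds the spectral norm of the whole layer (Chen et al., 2025; Pethick et al., 2025). We therefore keep the decay term itself and let all nodes move together. Dewulf et al. (2026) observe that Muon kills neurons in layers with more nodes than inputs, and explain this by a feedback loop in leverage scores. To our knowledge, the number of nodes that can survive has not been determined before.

**Summary.**

- *The budget.* Convex energies allow at most $\frac{q-1}{q-2}D$ survivors (Thm. 1), and a construction shows that the constant is sharp (Thm. 2). A linear budget holds for every dataset under quadratic activation (Thm. 3).
- *Within the budget.* Muon wastes no node, either in Tian's sequential model (Prop. 1) or on Abelian groups with complex weights (Thm. 4).
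- *Loss floors at every width.* If all nontrivial irreps have dimension at least $d$, the relative loss with ridge $\eta$ is at least $1-8/(\eta d)$ (Thm. 5). For odd modular addition with real weights, every stable state made of Fourier features has relative loss at least $1/3$, even without ridge (Thm. 6).

## 2 Problem formulation

The network is $\hat Y=\sigma(XW)V$, with hidden weights $W=[w_1,\dots,w_K]\in\mathbb R^{D\times K}$. A tilde denotes centering over samples. During independent feature learning, node $j$ receives the gradient $\nabla\mathcal E(w_j)$, where
$$\mathcal E(w)=\tfrac12\|\tilde Y^\top\sigma(Xw)\|^2,\qquad \sigma(x)=x^2. \tag{1}$$
More generally, we allow any nonzero $C^2$ energy $\mathcal E\ge0$ that is positively homogeneous of degree $q>2$. Eqn. 1 has $q=4$. Another example is
$$\mathcal E(w)=\frac1q\sum_{l=1}^L\mu_l|\langle w,\zeta_l\rangle|^q,\qquad \|\zeta_l\|=1,\quad \mu_l>0. \tag{2}$$
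For $q=3$ and orthonormal $\zeta_l$, its restriction to the positive orthant is the model of Tian's Thm. 8.

**The Muon flow.** Let $\mathcal E_{\rm joint}(W)=\sum_j\mathcal E(w_j)$ and $G=\nabla\mathcal E_{\rm joint}(W)$. Muon with weight decay is
$$\dot W=\Phi_\epsilon(G)-W,\qquad \Phi_\epsilon(G)=(GG^\top+\epsilon^2I)^{-1/2}G. \tag{3}$$
Here $\Phi_0$ is the exact polar factor, and $\epsilon>0$ smooths it near zero singular values, as finitely many Newton–Schulz steps also do. Any other positive decay rate reduces to Eqn. 3 by rescaling $W$, $t$ and $\epsilon$. Multiplying $\mathcal E$ by a positive constant only rescales $\epsilon$.

**Group arithmetic.** For a group $H$ of order $M\ge2$, the inputs are all pairs $(a,b)$, one-hot encoded, and the label is $ab$. A node $w=(u,v)$ outputs $(u(a)+v(b))^2$. The energy ignores the means of $u$ and $v$, which decay as $e^{-t}$ under Eqn. 3. So we take $u,v$ to have mean zero. Then, with $*$ denoting convolution,
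$$D=2M-2,\qquad \mathcal E(w)=2\|u*v\|^2,\qquad \|\tilde Y\|_F^2=M(M-1).$$

**Survivors and loss.** Node $j$ *survives* if $\mathcal E(w_j)>0$. Let $\tilde F$ hold the centered activations of the unit vectors $\hat w_j=w_j/\|w_j\|$, one for each survivor. We measure these features by
$$\mathrm{Loss}_\eta=\min_V\frac{\|\tilde Y-\tilde FV\|_F^2+\eta\|V\|_F^2}{\|\tilde Y\|_F^2}.$$
The zero predictor has loss $1$.

## 3 Stable states of Muon

On the ball $\mathcal B=\{W:\|W\|_{\rm op}\le1\}$, the flow increases
$$\mathcal P_\epsilon(W)=\mathcal E_{\rm joint}(W)+\epsilon\operatorname{tr}(I-WW^\top)^{1/2}.$$
We call $W$ **stable** in either of two cases:

- $\epsilon=0$, and $W$ is a local maximum of $\mathcal E_{\rm joint}$ on $\mathcal B$.
- $\epsilon>0$, $\|W\|_{\rm op}<1$, $\nabla\mathcal P_\epsilon(W)=0$ and $\nabla^2\mathcal P_\epsilon(W)\preceq0$.

**Lemma 1 (Muon ends in a stable state).** *Let $\epsilon>0$ and let $\mathcal E$ be semialgebraic, as in Eqn. 1 or in Eqn. 2 with rational $q$. Every trajectory of Eqn. 3 converges. For Lebesgue-almost every $W(0)$, the limit is stable.*

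To treat all $\epsilon\ge0$ at once, we append $D$ *slack columns*:
$$Z=(I-WW^\top)^{1/2},\qquad \bar W=[W,Z]=[w_1,\dots,w_{K+D}],\qquad \bar W\bar W^\top=I.$$
Write $\mathcal H_j[x]=x^\top\nabla^2\mathcal E(w_j)x$ for $j\le K$, and $\mathcal H_j=0$ for slack columns.

**Lemma 2 (Stability test).** *If $W$ is stable, there is a symmetric $S$ with $G=SW$ and $SZ=\epsilon I$ such that*
$$\sum_j\mathcal H_j[\Delta_j]\le\operatorname{tr}(\Delta^\top S\Delta)\quad\text{whenever }\Delta\bar W^\top\text{ is skew-symmetric}. \tag{4}$$
*In particular, for $i\le K$,*
$$\sum_jc_j^2\,\mathcal H_j[w_i]\le q\,\mathcal E(w_i)\|c\|^2\quad\text{whenever }\bar Wc=0. \tag{5}$$
*If $\epsilon>0$, every node that does not survive is zero.*

**Remark.** All nodes draw on one resource, $\sum_jw_jw_j^\top\preceq I$. A linear dependence among the columns lets them trade it. Since $q>2$, concentrating the resource raises the energy, and Eqn. 5 limits the dependences that a stable state can have.

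## 4 The feature budget

### 4.1 Convex energies

**Theorem 1 (Feature budget).** *Let $\mathcal E$ be convex. At every width $K$, each survivor of a stable state satisfies $\|w_j\|^2\ge\frac{q-2}{q-1}$. Hence there are at most $\frac{q-1}{q-2}D$ survivors.*

Eqn. 2 is convex for any choice of features. So in the cubic model, for any $\epsilon>0$ and any initialization with a density, all but $2D$ nodes converge to zero almost surely. For $q=4$ the budget is $3D/2$.

**A task that no width solves.** Take $x\sim N(0,I_D)$ and targets $y_l=\langle x,\zeta_l\rangle^2$ for $l\le L$, where the unit vectors satisfy $|\langle\zeta_l,\zeta_m\rangle|\le\mu$ for $l\ne m$. A quadratic network with $L$ nodes fits these targets exactly. The population version of Eqn. 1 is $2\sum_l\langle w,\zeta_l\rangle^4$, so Muon keeps $n\le3D/2$ nodes.

The target covariance is proportional to $C=(\langle\zeta_l,\zeta_m\rangle^2)_{l,m}$, whose top $n$ eigenvalues sum to at most $\sqrt n\|C\|_F$. With any top layer, the survivors therefore explain at most a fraction
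$$\sqrt{\tfrac32D\,(1/L+\mu^4)}$$
of the variance. For $L=D^{3/2}$ random directions, this is $O(D^{-1/4})$ with high probability.

### 4.2 The constant is optimal

One might expect orthogonalized updates to force orthogonal nodes, which would make the budget $D$. In fact Muon can hold overcomplete families all the way up to the bound.

**Theorem 2 (Sharpness).** *Let $q>2$ and $1\le\alpha<\frac{q-1}{q-2}$. There are $D$ and $L\ge\alpha D$ unit vectors $\zeta_l\in\mathbb R^D$, with arbitrarily small pairwise inner products, for which the following holds. For Eqn. 2 with equal weights and any $K\ge L$, the matrix*
$$W=\sqrt{D/L}\,[\zeta_1,\dots,\zeta_L,0,\dots,0]$$
*is a strict local maximum of $\mathcal E_{\rm joint}$ on $\mathcal B$. For all small $\epsilon>0$, these $L$ nodes survive from a nonempty open set of initializations.*

### 4.3 Arbitrary data

Eqn. 1 is usually not convex, so we count each survivor by how good its direction is. With $\mathcal E_{\max}=\max_{\|w\|=1}\mathcal E(w)$, define the *quality*
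$$r_j=\sqrt{\mathcal E(\hat w_j)/\mathcal E_{\max}}\in(0,1].$$
Quality does not depend on $\|w_j\|$. A tiny node that points at an optimal feature counts in full.

**Theorem 3 (Budget for every dataset).** *For Eqn. 1 with any $X$ and $Y$, at every width, the survivors of a stable state satisfy $\sum_jr_j\le4D$.*

The theorem covers partial tables, noisy labels and inputs without group structure. For independent gradient ascent, the same sum grows linearly in $K$.

## 5 Within the budget

### 5.1 Orthonormal features

We first revisit Tian's sequential protocol, including its norm bound. The energy is Eqn. 2 with $q=3$, an orthonormal basis $\{\zeta_l\}$ and $\mu_l\le1$. The columns of $Q$ are the features found so far. A new node moves along the last column of the polar factor of $[Q,\nabla\mathcal E(w)]$, projected so that $\|w\|\le1$.

**Proposition 1 (No coupon collector).** *Suppose that for each node, the initial numbers $\mu_l\langle w,\zeta_l\rangle$ are positive and distinct. Then each node converges to a feature not found before, so exactly $L$ nodes find all features.*

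This is optimal, and it depends neither on the tail parameter $a$ nor on how unequal the $\mu_l$ are.

### 5.2 Abelian groups

Next we return to Eqn. 3, where all nodes move at once. As in Tian's reconstruction theorem, we allow complex weights. Let $u_\chi,v_\chi$ be the coefficients of $u,v$ in the orthonormal basis $\chi/\sqrt M$ of characters. Then
$$\mathcal E(w)=2M\sum_{\chi\ne1}|u_\chi v_\chi|^2.$$
A *feature* is a unit vector supported on one $\chi$, with $|u_\chi|=|v_\chi|$.

**Theorem 4 (No spurious local maxima).** *Let $H$ be Abelian and the weights complex. The local maxima of $\mathcal E_{\rm joint}$ on $\mathcal B$ are exactly the matrices whose nonzero columns are $\min(K,2M-2)$ orthonormal features. If $K\ge2M-2$, all of them have $\mathrm{Loss}_0=0$. If $M$ is odd and $K<2M-2$, none does.*

For $K\ge2M-2$, each character receives one pair $(u,\pm v)$, up to phase. This matches the node count of Tian's Thm. 3, which assumes that such pairs have been learned. Independent nodes choose characters uniformly, and need $\Omega(M\log M)$ nodes just to see each one.

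## 6 Representation power of surviving features

From here on the weights are real. Our baseline is Tian's independent dynamics, in which each node ascends $\mathcal E$ on its own unit sphere from a uniform random start.

**Proposition 2 (Width suffices for independent nodes).** *For every finite group and every fixed $\eta\ge0$, the baseline has $\mathrm{Loss}_\eta\to0$ almost surely as $K\to\infty$.*

**Theorem 5 (Loss floor for large irreps).** *Suppose every nontrivial complex irrep of $H$ has dimension at least $d$. At every width, every stable state of Muon satisfies*
$$\mathrm{Loss}_\eta\ge1-\frac8{\eta d}\qquad\text{for all }\eta>0.$$

For $\mathrm{SL}_2(p)$ we have $d=(p-1)/2\asymp M^{1/3}$. At fixed $\eta$, Muon then improves on the zero predictor by only $O(M^{-1/3})$, however fast the width grows with $M$.

A floor appears even for modular addition. For Abelian $H$ of odd order, a *Fourier feature* is a node
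$$u(a)=\mathrm{Re}\big(e^{i\phi}\chi(a)\big)/\sqrt M,\qquad v(b)=\mathrm{Re}\big(e^{i\psi}\chi(b)\big)/\sqrt M,$$
with $\chi\ne1$ and arbitrary phases. This includes the nodes $[u;\pm Pu]$ of Tian's Thm. 2. Call $W$ *pure* if every column is a multiple of a Fourier feature.

**Theorem 6 (Loss floor for real Fourier features).** *Let $H$ be Abelian of odd order. At every width, a pure stable state has at most four nonzero nodes per frequency $\{\chi,\bar\chi\}$, and $\mathrm{Loss}_0\ge1/3$. Every global maximum of $\mathcal E_{\rm joint}$ on $\mathcal B$ is pure. For $K\ge2M-2$, some global maximum attains $1/3$.*

This is a bound on square loss. It does not rule out correct classification.

## 7 When does Muon help?

**The number of hidden nodes.** The benefit of Muon is that it removes duplicates when nodes are scarce. This agrees with Tian's experiment at small width. Beyond a constant multiple of $D$, extra nodes do not raise the budget.

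**The geometry of the features.** Muon suits tasks that can be solved by an orthogonal set of features (Thm. 4). Real modular addition needs non-orthogonal features within each frequency, and Muon cannot hold them (Thm. 6).

**Weight decay.** Lowering the decay rate only rescales Eqn. 3. For $\epsilon=0$, removing it changes nothing either: if $\dot W=\Phi_0(G)$, then $W(t)/(1+t)$ solves Eqn. 3 in the time variable $\log(1+t)$.

**Normalizing nodes.** NorMuon (Li et al., 2025) and Aurora (Dewulf et al., 2026) equalize the update norms across nodes. Our bounds do not apply to them, and give one reason to prefer them in wide layers.

## 8 Related Works

**Feature learning on groups.** Tian (2025) introduced the energy in Eqn. 1 and the question studied here. He et al. (2026a,b) analyze a related small-logit flow and prove that decoupled nodes converge to single irreps. We study how the optimizer's coupling limits the resulting collection of nodes.

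**Muon.** The spectral-ball view of Muon is due to Chen et al. (2025) and Pethick et al. (2025), and $\mathcal P_\epsilon$ is an instance of the regularized objectives in the former. Experiments find that Muon accelerates grokking (Tveit et al., 2025) and spreads weight over many frequencies (Wang, 2026). Dewulf et al. (2026) bound the update of a node in terms of its current gradient. Our bounds concern the limit of training.

**Landscapes under orthogonality constraints.** Using a polar factor to keep components distinct goes back at least to symmetric FastICA (Hyvärinen, 1999). Zhai et al. (2020) conjectured that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group, and this is now known (see Jin, 2026). Thm. 4 is a counterpart for the nonconvex group energy at all widths.

**Proof techniques.** Kernel directions are a standard second-order test in low-rank optimization (Boumal et al., 2016). The dimension count used there would give a quadratic bound, $D(D+1)/2$, in our setting. The trace-of-inverse potential in the proof of Thm. 3 is borrowed from Batson et al. (2012). The convolution inequality behind Thm. 5 is that of Gowers (2008) and Babai et al. (2008).

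## 9 Conclusion, Limitations, and Future Work

In independent feature learning, Muon collects orthogonal features without waste, and cannot hold more than linearly many good features in the input dimension. For convex energies the optimal constant is $\frac{q-1}{q-2}$.

**Limitations.** We study the limit of the independent stage. Interactive learning changes the energy and may begin before this limit is reached, so we do not predict death rates in fully trained networks. We prove convergence of Eqn. 3 only for $\epsilon>0$, which makes Thm. 4 a statement about the landscape. Thm. 6 assumes purity, and we do not know whether every real local maximum is pure.

## Appendix A Stable states of Muon (Sec. 3)

We use two published results.

- **Gradient inequality** (Kurdyka, 1998). Let $f$ be $C^1$ and semialgebraic on a bounded open set, and let $f^*\in\mathbb R$. There are $c>0$ and $\theta<1$ such that $\|\nabla f\|\ge c(f^*-f)^\theta$ wherever $f^*-f$ is positive and small enough.
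- **Saddle avoidance** (Lee et al., 2019). Let $g$ be a $C^1$ map with everywhere invertible derivative. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus above $1$ form a null set.

**Proof of Lemma 1.** Let $R(W)=-\epsilon\operatorname{tr}(I-WW^\top)^{1/2}$. This function is convex, because the trace of the square root is concave and monotone, and $I-WW^\top$ is matrix-concave. On the open ball,
$$\nabla R(W)=\epsilon(I-WW^\top)^{-1/2}W,$$
which is the inverse of the smooth map $\Phi_\epsilon$. Hence $\nabla^2R\succ0$. Inside the open ball, Eqn. 3 gives
$$\nabla\mathcal P_\epsilon(W)=\nabla R(W+\dot W)-\nabla R(W), \tag{6}$$
so $\mathcal P_\epsilon$ is nondecreasing along the flow.

The formula
$$W(t)=e^{-t}W(0)+\int_0^te^{s-t}\Phi_\epsilon(G(s))\,ds$$
shows that the open ball is invariant and that every trajectory is bounded. So $G$ is bounded along the trajectory, and $\|\Phi_\epsilon(G)\|_{\rm op}\le r$ for some $r<1$. Eventually both $W$ and $W+\dot W$ stay in the ball of radius $(1+r)/2$. There Eqn. 6 gives constants $c_1,c_2>0$ with
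$$\tfrac{d}{dt}\mathcal P_\epsilon\ge c_1\|\dot W\|_F^2\ge c_2\|\nabla\mathcal P_\epsilon\|_F\|\dot W\|_F.$$
Let $\mathcal P^*$ be the limit of $\mathcal P_\epsilon$. If it is reached in finite time, the trajectory is constant from then on. Otherwise the gradient inequality gives $\|\dot W\|_F\le-C\frac d{dt}(\mathcal P^*-\mathcal P_\epsilon)^{1-\theta}$ for large $t$. The trajectory thus has finite length and converges to an equilibrium, where $\nabla\mathcal P_\epsilon=0$.

At an equilibrium, the Jacobian of Eqn. 3 is
$$(\nabla^2R)^{-1}\nabla^2\mathcal E_{\rm joint}-I=(\nabla^2R)^{-1}\nabla^2\mathcal P_\epsilon.$$
It has a positive eigenvalue unless $\nabla^2\mathcal P_\epsilon\preceq0$. The vector field is $C^1$ with linear growth, so its time-one map is a $C^1$ diffeomorphism. Saddle avoidance finishes the proof. ∎

**Proof of Lemma 2.** On the manifold $\mathcal M=\{[W',Z']:W'W'^\top+Z'Z'^\top=I\}$, consider
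$$f=\mathcal E_{\rm joint}(W')+\epsilon\operatorname{tr}Z'.$$
Since $\operatorname{tr}Z'\le\operatorname{tr}(Z'Z'^\top)^{1/2}$, we have $f\le\mathcal P_\epsilon(W')$, with equality at $\bar W$. By stability, $f\le f(\bar W)+o(t^2)$ along every smooth curve in $\mathcal M$ through $\bar W$.

The first-order condition says that $[G,\epsilon I]=S\bar W$ for a symmetric $S$. The tangent vectors are the $\Delta$ with $\Delta\bar W^\top$ skew-symmetric. A curve with velocity $\Delta$ and acceleration $A$ satisfies $A\bar W^\top+\bar WA^\top=-2\Delta\Delta^\top$. Hence
$$f''=\sum_j\mathcal H_j[\Delta_j]+\langle S\bar W,A\rangle=\sum_j\mathcal H_j[\Delta_j]-\operatorname{tr}(\Delta^\top S\Delta), \tag{7}$$
and $f''\le0$ is Eqn. 4.

Euler's identity gives $w_i^\top Sw_i=q\mathcal E(w_i)$. Taking $\Delta=w_ic^\top$ yields Eqn. 5. If $\epsilon>0$, then $S=\epsilon Z^{-1}\succ0$, so $\mathcal E(w_i)=0$ forces $w_i=0$. ∎

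The same proof works over $\mathbb C$, with conjugate transposes, Hermitian $S$ and the inner product $\mathrm{Re}\,x^*y$.

## Appendix B The feature budget (Sec. 4)

### B.1 Convex energies (Sec. 4.1)

**Proof of Theorem 1.** Let $i$ survive and take $c=(I-\bar W^\top\bar W)\mathbf e_i$. This is the projection of $\mathbf e_i$ onto $\ker\bar W$, so $c_i=\|c\|^2=1-\|w_i\|^2$. By convexity, every term on the left of Eqn. 5 is nonnegative. Keep the term $j=i$ and use $\mathcal H_i[w_i]=q(q-1)\mathcal E(w_i)$ to get
$$(q-1)(1-\|w_i\|^2)^2\le1-\|w_i\|^2.$$
Thus $\|w_i\|^2\ge\frac{q-2}{q-1}$. The count follows from $\sum_{j\le K}\|w_j\|^2\le D$. ∎

### B.2 Sharpness (Sec. 4.2)

Put $p=q-1$. Let $A^{\langle p\rangle}$ have entries $\operatorname{sign}(A_{ij})|A_{ij}|^p$, and let $\circ$ be the entrywise product.

**Lemma 3.** *Let $\ell_0\in(0,1)\setminus\{1/2\}$ and $\delta>0$. There is an orthogonal projection $\Gamma$ with constant diagonal $\ell$, where $|\ell-\ell_0|\le\delta$, such that:*

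1. *its off-diagonal entries have modulus at most $\delta$;*
2. *$\Gamma^{\langle p\rangle}$ commutes with $\Gamma$, and $\|\Gamma^{\langle p\rangle}-\ell^pI\|_{\rm op}\le\delta$;*
3. *$\Gamma\circ\Gamma\succeq(\ell^2-\delta)I$.*

*Proof.* When $N$ is a power of $4$, there are $N/2+1$ orthonormal bases of $\mathbb R^N$ such that vectors from different bases have inner product $\pm N^{-1/2}$ (Cameron and Seidel, 1973). Take $k\ge5$ of these bases and let $B$ be the Gram matrix of their union. Then $B/k$ is a projection, so $U_0=I-2B/k$ is symmetric and orthogonal.

The diagonal of $U_0$ is $a=1-2/k$. Its other entries are $0$ or $\pm\mu$, with $\mu=2/(k\sqrt N)$. Writing $\mathbb J$ for an all-ones matrix,
$$U_0^{\langle p\rangle}=a^pI+\mu^{p-1}(U_0-aI),$$
$$U_0\circ U_0=a^2I+\mu^2(\mathbb J_k-I_k)\otimes\mathbb J_N\succeq(1-4/k)I.$$

Define $\beta>0$ by $e^{-2\beta}=|2\ell_0-1|$, and put $m=\lceil\beta k\rceil$ and $U=U_0^{\otimes m}$. Let $\Gamma=(I\pm U)/2$, with the sign of $2\ell_0-1$. Its diagonal $\ell=(1\pm a^m)/2$ tends to $\ell_0$ as $k\to\infty$, and its other entries have modulus at most $\mu$.

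Both entrywise operations respect Kronecker products. Therefore
$$\Gamma^{\langle p\rangle}-\ell^pI=\pm2^{-p}\big((U_0^{\langle p\rangle})^{\otimes m}-a^{pm}I\big),$$
$$\Gamma\circ\Gamma-\ell^2I\succeq\tfrac14\big((1-4/k)^m-a^{2m}\big)I.$$
The first right side commutes with $U$, and for fixed $k$ its norm tends to $0$ as $N\to\infty$. The second tends to $0$ as $k\to\infty$. Choose $k$ large, and then $N$ large. ∎

**Proof of Theorem 2.** Choose $\ell_0\ne1/2$ in $(\frac{q-2}{q-1},\frac1\alpha)$, so that $p(1-\ell_0)<1$. Apply Lemma 3 with small $\delta$, and factor $\Gamma=Q^\top Q$, where $Q=[x_1,\dots,x_L]$ and $QQ^\top=I_D$. Then $L/D=1/\ell\ge\alpha$. The unit vectors $\zeta_l=x_l/\sqrt\ell$ have pairwise inner products of modulus at most $\delta/\ell$.

Scale the energy to $\mathcal E(w)=\frac1q\sum_l|\langle w,x_l\rangle|^q$. At $W=[Q,0]$ we have $Z=0$. The first $L$ columns of the gradient are $Q\Gamma^{\langle p\rangle}$. By property 2, $G=SW$ with
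$$S=Q\Gamma^{\langle p\rangle}Q^\top\succeq(\ell^p-\delta)I.$$
By property 1 and $QQ^\top=I$, for $j\le L$,
$$\mathcal H_j[x]=p\sum_l|\Gamma_{lj}|^{p-1}\langle x,x_l\rangle^2\le p\ell^{p-1}\langle x,x_j\rangle^2+p\delta^{p-1}\|x\|^2.$$
For $j>L$ we have $\mathcal H_j=0$.

Let $\Delta$ be tangent to $\mathcal M$, with first $L$ columns $\Delta'$. Put $\xi_j=\langle\Delta_j,x_j\rangle$ and $\Xi=\operatorname{diag}(\xi)$. Since $\Delta'Q^\top$ is skew-symmetric and $Q\Xi Q^\top$ is symmetric,
$$\|\xi\|^2=\langle\Delta',Q\Xi\rangle=\langle\Delta',Q\Xi(I-\Gamma)\rangle.$$
By property 3,
$$\|Q\Xi(I-\Gamma)\|_F^2=\xi^\top(\ell I-\Gamma\circ\Gamma)\xi\le(\ell-\ell^2+\delta)\|\xi\|^2.$$
Cauchy–Schwarz now gives $\|\xi\|^2\le(\ell-\ell^2+\delta)\|\Delta\|_F^2$. So the form in Eqn. 7 is at most
$$\big[p\ell^{p-1}(\ell-\ell^2+\delta)+p\delta^{p-1}-\ell^p+\delta\big]\|\Delta\|_F^2.$$
As $\delta\to0$, the bracket tends to $\ell_0^p\,(p(1-\ell_0)-1)<0$. Thus $\bar W$ is a strict local maximum on $\mathcal M$. Since $W\mapsto\bar W$ is continuous and injective, $W$ is a strict local maximum on $\mathcal B$.

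Finally, take a small closed neighborhood $\mathcal N$ of $W$ in $\mathcal B$ on which the first $L$ nodes survive. On its relative boundary, the energy is at most $\mathcal E_{\rm joint}(W)-2\gamma$ for some $\gamma>0$. Let $0<\epsilon<\gamma/D$. A trajectory that starts in $\mathcal N$, inside the open ball, with energy above $\mathcal E_{\rm joint}(W)-\gamma$ cannot reach that boundary, because $\mathcal P_\epsilon$ is nondecreasing. ∎

### B.3 Arbitrary data (Sec. 4.3)

**Proof of Theorem 3.** Write $z(w)=\tilde Y^\top\sigma(Xw)=A(w,w)$, with $A$ symmetric and bilinear. Rescale so that $\max_{\|w\|=1}\|z(w)\|=1$. Put $\tau_j=\|z(w_j)\|$ for nodes and $\tau_j=0$ for slack columns. Then $\tau_j\le\|w_j\|^2\le1$, and survivors have $r_j=\tau_j/\|w_j\|^2$.

For nodes $i,j$,
$$\mathcal H_j[w_i]=4\|A(w_j,w_i)\|^2+2\langle z(w_j),z(w_i)\rangle\ge-2\tau_i\tau_j,$$
and $\mathcal H_i[w_i]=6\tau_i^2$. Also $q\mathcal E(w_i)=2\tau_i^2$. For a survivor $i$ and $c\in\ker\bar W$, Eqn. 5 therefore gives
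$$4\tau_ic_i^2\le\sum_j(\tau_i+\tau_j)c_j^2. \tag{8}$$

Reorder so that the survivors come first, with $\tau_1\ge\dots\ge\tau_n>0$. Define
$$B_i=\sum_{j\le i}\frac{w_jw_j^\top}{\tau_j}+\sum_{j>i}w_jw_j^\top,$$
where the second sum includes the slack columns. Then $B_0=I$ and $B_i\succeq I$.

**Each survivor has large leverage.** Fix $i\le n$ and let $b_j$ be the coefficient of $w_jw_j^\top$ in $B_i$. Put
$$x=w_i/\sqrt{\tau_i},\qquad \ell=x^\top B_i^{-1}x,\qquad c_j=\mathbf 1_{j=i}-b_jw_j^\top B_i^{-1}w_i.$$
Direct expansion gives $\bar Wc=0$, $c_i=1-\ell$ and $\sum_jc_j^2/b_j=\tau_i(1-\ell)$. By the ordering, $\tau_i+\tau_j\le2/b_j$ for every $j$. Eqn. 8 becomes $4(1-\ell)^2\le2(1-\ell)$, so $1/2\le\ell\le1$.

**Each survivor lowers a potential.** We have $B_{i-1}=B_i-(1-\tau_i)xx^\top$. Cauchy–Schwarz gives $\|B_i^{-1}x\|^2\ge\ell^2/\|x\|^2=\ell^2r_i$. By the Sherman–Morrison formula,
$$\operatorname{tr}B_{i-1}^{-1}-\operatorname{tr}B_i^{-1}=\frac{(1-\tau_i)\|B_i^{-1}x\|^2}{1-(1-\tau_i)\ell}\ge\frac{(1-\tau_i)r_i}{2(1+\tau_i)}\ge\frac{r_i}2-\tau_i.$$
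Sum over $i$, and use $\operatorname{tr}B_0^{-1}=D$ and $\sum_i\tau_i\le D$. This gives $\sum_ir_i\le4D$. ∎

## Appendix C Within the budget (Sec. 5)

### C.1 Orthonormal features (Sec. 5.1)

**Proof of Proposition 1.** Write $w=\sum_l\alpha_l\zeta_l$ and $\rho_l=\mu_l\alpha_l\le1$. Split $g=\nabla\mathcal E(w)=\sum_l\rho_l\alpha_l\zeta_l$ into $g_\parallel$, along the features already found, and $g_\perp$. Let their norms be $c,s\le1$.

In suitable orthonormal bases, $[Q,g]$ is the direct sum of an identity and $\begin{pmatrix}1&c\\0&s\end{pmatrix}$. The polar factor of this block is
$$\kappa\begin{pmatrix}1+s&c\\-c&1+s\end{pmatrix},\qquad \kappa=\big((1+s)^2+c^2\big)^{-1/2}\ge5^{-1/2}.$$
So the update is $\kappa\big(g_\parallel+(1+1/s)g_\perp\big)$. This formula also holds when $Q$ is empty. The projection subtracts a multiple of $w$, which does not affect ratios of coordinates.

Let $l^*$ maximize $\rho_l$ among the features not yet found. Since $\|w\|\le1$, we have $s\le\rho_{l^*}$. Hence
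$$\frac d{dt}\log\frac{\alpha_{l^*}}{\alpha_l}\ge\begin{cases}\kappa(\rho_{l^*}+1-\rho_l)\ge\kappa\rho_{l^*},&l\text{ already found},\\ \kappa(\rho_{l^*}-\rho_l),&l\text{ not yet found}.\end{cases}$$
All these ratios increase, so $l^*$ remains the maximizer. Since $\|w\|$ is nondecreasing, so is $\alpha_{l^*}$. For $l\ne l^*$, the right sides are therefore bounded below by a positive constant, and the ratios diverge.

While $\|w\|<1$, we have $\frac d{dt}\log\alpha_{l^*}\ge\kappa$, so the sphere is reached in finite time. Thus $w\to\zeta_{l^*}$. ∎

### C.2 Abelian groups (Sec. 5.2)

**Proof of Theorem 4.** We use induction on dimension in a slightly larger class. Let $\mathcal E=\frac14\sum_k|z_k|^2$ on an orthogonal sum of blocks. Each block is either $\mathbb C^2$ with $z_k=2u_kv_k$, or $\mathbb C$ with $z_k=u_k^2$. In both cases, $|z_k(w)|$ is at most the squared norm of $w$ in block $k$. A feature is a unit vector with some $|z_k|=1$. If $A_k$ is the symmetric bilinear form of $z_k$, then
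$$\mathcal H_i[x]=\sum_k\Big(2|A_k(w_i,x)|^2+\mathrm{Re}\,\overline{z_k(w_i)}\,z_k(x)\Big). \tag{9}$$

Let $W$ be a local maximum, with $K,D\ge1$. Its energy is positive, because a nonzero polynomial cannot vanish on a neighborhood in $\mathcal B$. Choose $(k,j)$ to maximize $m=|z_k(w_j)|$, so $0<m\le1$. We show that $w_j$ is a feature.

**Coordinates.** Change the phases of the coordinates $u_k,v_k$ so that both are positive at $w_j$. Put $t=(u_k+v_k)/\sqrt2$ and $s=(u_k-v_k)/\sqrt2$. In a one-dimensional block, put $t=u_k$ and $s=0$. Then $z_k=t^2-s^2$.

Let $\zeta$ be the unit vector of the $t$-axis and let $t_i=\zeta^*w_i$. Over all columns of $\bar W$, $\sum_i|t_i|^2=1$. Set
$$P=t_j^2,\qquad \omega=s(w_j)^2,\qquad e=\sum_{k'\ne k}|z_{k'}(w_j)|^2,$$
and let $n$ be the squared norm of $w_j$ outside block $k$. Then
$$m=P-\omega,\qquad \omega+n\le1-P,\qquad e\le mn.$$
Also define
$$\Theta=\sum_{i\le K,\ i\ne j}\mathrm{Re}\,\overline{z_k(w_i)}\,t_i^2,\qquad\text{so that}\quad|\Theta|\le m(1-P).$$

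**The test direction.** Take $\Delta_j=\zeta-t_jw_j$ and $\Delta_i=-t_iw_j$ for $i\ne j$. Then $\Delta\bar W^*=\zeta w_j^*-w_j\zeta^*$ is skew-Hermitian. From $S=GW^*$ and $Sw_j=\nabla\mathcal E(w_j)$ we get
$$\zeta^*S\zeta=mP+\Theta,\qquad \mathrm{Re}\,\zeta^*Sw_j=mt_j,\qquad w_j^*Sw_j=m^2+e.$$
These identities and Eqn. 9 give
$$\begin{aligned}\operatorname{tr}(\Delta^*S\Delta)&=\Theta-mP+m^2+e,\\ \mathcal H_j[\Delta_j]&=2P+m-6mP+3P(m^2+e),\\ \sum_{i\ne j}\mathcal H_i[\Delta_i]&\ge m\Theta-m(1-P)n.\end{aligned}$$
Moreover,
$$(1-m)\Theta+m(1-P)n\le m(1-P)(1-m+n)\le2m(1-P)^2.$$
Eqn. 4 therefore implies
$$\begin{aligned}0&\ge2P+m-5mP+(3P-1)(m^2+e)-2m(1-P)^2\\&=m(1-P)^2+\omega(1-P)(2+3P)+(3P-1)(\omega^2+e),\end{aligned}$$
where the equality uses $m=P-\omega$.

If $1/3\le P<1$, the last line is positive. If $P<1/3$, use $\omega^2+e\le(\omega+m)(1-P)$. The last line is then at least $(1-P)\big(2Pm+(1+6P)\omega\big)$, which is again positive. Hence $P=1$, and $w_j=\zeta$ is a feature.

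**Induction.** Since $\sum_i|t_i|^2=1$, all other columns lie in $\zeta^\perp$. They form a local maximum of the problem restricted to $\zeta^\perp$, in which block $k$ has become one-dimensional or has disappeared. We repeat until either the nodes or the dimensions run out. This leaves $\min(K,D)$ orthonormal features, with all other columns zero. All such matrices have the same energy, and a global maximum exists, so all of them are global maxima.

**Reconstruction.** The columns of $\tilde Y$ span the same space as the functions $\chi(ab)$ with $\chi\ne1$. If $K\ge D$, each $\chi$ carries two orthonormal features, which must be $(u,v)$ and a unimodular multiple of $(u,-v)$. The span of their activations contains $u(a)v(b)$, a nonzero multiple of $\chi(ab)$. So $\mathrm{Loss}_0=0$.

If $K<D$, some $\chi$ carries at most one node. The activation of a node on $\chi$ combines $\chi(a)^2$, $\chi(ab)$ and $\chi(b)^2$, with three nonzero coefficients. For odd $M$, these characters of $H\times H$ are nontrivial and all distinct as $\chi$ varies. So this $\chi(ab)$ is not in the span of the activations. ∎

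## Appendix D Representation power (Sec. 6)

**Proof of Proposition 2.** The mean-zero functions on $H$ form an orthogonal sum of minimal two-sided ideals $\mathcal A_k$ of the real group algebra. The energy is additive over the blocks $\mathcal A_k\oplus\mathcal A_k$. Let $\mathcal E_k^*>0$ be its maximum on the unit sphere of block $k$. A unit vector with squared norm $s$ outside that block has energy at most $\mathcal E_k^*(1-s)^2+\mathcal E_{\max}s^2$. So every maximizer within a block is a local maximum on the whole sphere.

The set of these maximizers is invariant under
$$(u,v)\mapsto(g_1*u*g,\ \pm g^{-1}*v*g_2),\qquad g,g_1,g_2\in H.$$
Using the sign, the span of their centered activations contains $u(a)v(b)$. Summing over $g$, it contains $(u*v)(ab)$. The two-sided translates of $u*v\ne0$ span $\mathcal A_k$. Thus the activations of local maxima span every column of $\tilde Y$.

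Bounded trajectories of analytic gradient flows converge, and local maxima are Lyapunov stable for gradient ascent (Absil and Kurdyka, 2006). So every local maximum lies in the support of the law of a node's limit. Let $\Sigma$ be the second-moment matrix of the limiting centered activation. Its range contains the columns of $\tilde Y$, and almost surely those of $\tilde F$.

Since $\tilde F\tilde F^\top/K\to\Sigma$ almost surely, for large $K$ there is an exact solution of $\tilde FV=\tilde Y$ with $\|V\|_F^2=O(1/K)$. ∎

**Proof of Theorem 5.** Let $\hat u(\rho)=\sum_au(a)\rho(a)$ for each unitary irrep $\rho$. Plancherel's identity gives $\|\hat v(\rho)\|_F^2\le M\|v\|^2/d$ for nontrivial $\rho$. Hence
$$\|u*v\|^2=\frac1M\sum_{\rho\ne1}d_\rho\|\hat u(\rho)\hat v(\rho)\|_F^2\le\frac Md\|u\|^2\|v\|^2,$$
so $2\mathcal E_{\max}\le M/d$. By Thm. 3 and $r_j\le1$,
$$\|\tilde F^\top\tilde Y\|_F^2=2\mathcal E_{\max}\sum_jr_j^2\le\frac{4DM}d=\frac8d\|\tilde Y\|_F^2.$$
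For every $V$,
$$\begin{aligned}\|\tilde Y-\tilde FV\|_F^2+\eta\|V\|_F^2&\ge\|\tilde Y\|_F^2-2\langle\tilde F^\top\tilde Y,V\rangle+\eta\|V\|_F^2\\&\ge\|\tilde Y\|_F^2-\|\tilde F^\top\tilde Y\|_F^2/\eta.\end{aligned}$$
Combining the last two displays proves the theorem. ∎

**Proof of Theorem 6.** Each frequency gives a block $\mathbb R^4$. Let $w^{(k)}$ be the component of $w$ in block $k$, and let $J(u,v)=(u,-v)$. Up to scale,
$$\mathcal E(w)=\tfrac14\sum_k\big(\|w^{(k)}\|^4-\langle w^{(k)},Jw^{(k)}\rangle^2\big).$$
The Fourier features are the unit vectors in one block with $\langle w,Jw\rangle=0$.

**A pure stable state has orthogonal columns.** A pure column satisfies $Sw_j=\nabla\mathcal E(w_j)=\|w_j\|^2w_j$. So columns with different norms are orthogonal, as are columns in different blocks. Let $T$ be the set of all columns with a given block and a given positive norm. On $T$, put $\Gamma_{ij}=\langle w_i,w_j\rangle$ and $\Lambda_{ij}=\langle w_i,Jw_j\rangle$.

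Take $\Delta=\bar WA$, with $A$ skew-symmetric and supported on $T\times T$. Each $\Delta_j$ lies in the block and the eigenspace of $S$ that contain $T$. Hence
$$\mathcal H_j[\Delta_j]-\Delta_j^\top S\Delta_j=2\langle w_j,\Delta_j\rangle^2-2\langle Jw_j,\Delta_j\rangle^2,$$
and Eqn. 4 reads
$$\sum_j\Big(\sum_i\Gamma_{ij}A_{ij}\Big)^2\le\sum_j\Big(\sum_i\Lambda_{ij}A_{ij}\Big)^2. \tag{10}$$

Join $i\ne j$ by an edge when $\Lambda_{ij}\ne0$. Taking $A$ supported on one pair shows that $\Gamma_{ij}=0$ on non-edges. Next, take $A_{ij}=-A_{ji}=1/\Lambda_{ij}$ along an oriented cycle. The right side of Eqn. 10 vanishes, so $\Gamma_{ij}/\Lambda_{ij}$ is constant along the cycle.

Choose $i$ to be an isolated vertex or a leaf of a spanning forest. Any two edges at $i$ lie on a common cycle. So there is $\gamma$ with $\Gamma_{ij}=\gamma\Lambda_{ij}$ for all $j\in T\setminus\{i\}$. The vector $w_i-\gamma Jw_i$ is orthogonal to these $w_j$, while its inner product with $w_i$ is $\|w_i\|^2$. Thus $w_i$ is not in their span. Eqn. 10 also holds on subsets of $T$, so by removing $i$ and repeating, the columns of $T$ are linearly independent.

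Since $ZS=\epsilon I$, each $w_j$ with $j\in T$ is an eigenvector of $Z$, and hence of $WW^\top=I-Z^2$. But $WW^\top w_j=\sum_{i\in T}\Gamma_{ij}w_i$. Linear independence forces $\Gamma_{ij}=0$ for $i\ne j$. In particular, each block holds at most four nonzero nodes.

**Orthonormal bases of features.** The form $\langle w,Jw\rangle$ has trace zero on the orthogonal complement, within a block, of any orthonormal set of features. So any such set extends to a basis of four features. Adding nodes can only lower the loss, so we may assume that each block holds such a basis.

Label a feature by $x=e^{i(\phi+\psi)}$ and $y=e^{i(\phi-\psi)}$. Two features are orthogonal exactly when $\cos(\phi-\phi')+\cos(\psi-\psi')=0$, that is, when $x'=-x$ or $y'=-y$.

Among nodes $1,2,3$, two are opposite to node $4$ in the same label. Call them $1$ and $2$, and suppose the label is $y$. Then $y_1=y_2$, so $x_2=-x_1$. Node $3$ cannot be opposite to both in $x$, so $y_3=-y_1=y_4$, and then $x_4=-x_3$. Writing $y=y_1$, the basis is
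$$(x_1,y),\quad(-x_1,y),\quad(x_3,-y),\quad(-x_3,-y). \tag{11}$$
If the label is $x$, the roles of $x$ and $y$ are exchanged.

**The loss.** The centered activation of a feature is proportional to
$$\mathrm{Re}\Big[x\,\chi(ab)+y\,\chi(a)\bar\chi(b)+\tfrac12xy\,\chi(a)^2+\tfrac12x\bar y\,\chi(b)^2\Big].$$
For odd $M$, these characters of $H\times H$ are all distinct as $\chi\ne1$ varies. So different frequencies are orthogonal, and we may identify the activation with
$$f=(x,\ y,\ xy/2,\ x\bar y/2)\in\mathbb C^4\cong\mathbb R^8.$$
On this space $\tilde Y\tilde Y^\top=M\Pi_1$, where $\Pi_1$ projects onto the first complex coordinate. Let $\Pi$ project onto the real span of $f_1,\dots,f_4$. The explained fraction at this frequency is $\frac12\operatorname{tr}(\Pi\Pi_1)$.

If the roles in Eqn. 11 are exchanged, all first coordinates lie on one real line, so $\operatorname{tr}(\Pi\Pi_1)\le1$. Otherwise the span is generated by
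$$(0,y,0,0),\qquad x_1(2,0,y,\bar y),\qquad x_3(2,0,-y,-\bar y).$$
The first vector is orthogonal to the other two and to the range of $\Pi_1$. With $c=\mathrm{Re}\,x_1\bar x_3$,
$$\operatorname{tr}(\Pi\Pi_1)=\operatorname{tr}\left[\begin{pmatrix}6&2c\\2c&6\end{pmatrix}^{-1}\begin{pmatrix}4&4c\\4c&4\end{pmatrix}\right]=\frac{12-4c^2}{9-c^2}\le\frac43.$$
Hence $\mathrm{Loss}_0\ge1/3$, with equality if every block has the form of Eqn. 11 with $c=0$.

**Global maxima.** On $\mathcal B$,
$$\mathcal E_{\rm joint}\le\tfrac14\sum_j\|w_j\|^4\le\tfrac14\sum_j\|w_j\|^2\le\tfrac14\min(K,D).$$
Orthonormal features attain this value, and equality forces every column to be zero or a Fourier feature. So all global maxima are pure. For $K\ge D$, they include the states with $c=0$ in every block. ∎
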